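# The Distance to the Uncanny Valley: Tight Limits on Robustness Guarantees from Relative Flatness

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative flatness of the last layer, combined with a Lipschitz feature extractor, has been proposed as a guarantee of adversarial robustness. The published guarantee is now known to be unsound, which leaves open what flatness does certify. We answer this in two settings, for softmax classifiers whose features are $L$-Lipschitz and have norm at least $r$.

First, let the last layer exactly minimize the unregularized cross-entropy on $n$ samples, with relative sharpness at most $\kappa$. For two classes, as $n\to\infty$ with the other parameters fixed, the largest radius at which no sample's loss can rise by more than $\epsilon$ is, in the worst case,
$$(1+o(1))\,\frac{\epsilon r}{L}\sqrt{\frac{2\log\log n}{\kappa\, n\log n}}.$$
Hence no positive radius can be guaranteed independently of $n$.

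Second, let sharpness be averaged over the uniform distribution on a $d$-dimensional convex input space. We bound the probability that an attack can flip the prediction by the normalized Hessian trace times an explicit function that grows like the $d$-th power of the attack budget. For $\ell_\infty$ attacks this function is optimal, including its constant. Consequently, the clean loss and the quadratic term of the published bound control this probability if and only if $d\le 2$.

## 1 Introduction

Small perturbations of the input can change the prediction of an accurate neural network (Szegedy et al., 2014). Since flatness of the loss surface expresses stability under changes of the weights, one may hope that it also protects against changes of the input.

Walter et al. (2024) studied this hope for the relative sharpness $\kappa$ of the last layer. They observed that an attack first crosses a sharp region and then settles in a flat, misclassified one, which they named the *uncanny valley*. They also stated a guarantee. Consider a model at a minimum, with $k$ classes and an $L$-Lipschitz feature map into $\mathbb R^m$ whose values have norm at least $r$. They bound the loss increase at distance $\delta$ by
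$$\frac{\kappa L^2\delta^2}{2r^2}+\frac{kmL^6\delta^3}{24r^3},\tag{1}$$
and derive a robustness radius with terms of order $\kappa^{-1/3}$ and $\kappa^{-1}$.

Opazo (2026) showed that (1) can fail at a minimum of the training loss, because the gradients of individual samples do not vanish there. His repaired certificate no longer contains sharpness. This leaves open whether some other formula in $\kappa$ is valid, and how good it could be.

In this paper we determine the best formula, both on a dataset and on a continuous distribution. On a dataset, the worst case is governed by two confidently misclassified samples. They hold the weights at a finite minimum while adding almost no curvature. On a distribution, the worst case is a grid of small misclassified pockets. Sharpness registers only their boundaries, whereas each pocket endangers a whole $d$-dimensional ball.

Our contributions are as follows.

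1. We find the asymptotically smallest Hessian trace of an unregularized two-class minimum on $n$ samples with feature norms at least $r$. The lower bound extends to any number of classes.
2. We derive the optimal robustness radius at such minima, with its asymptotic constant for two classes. We do so both for protecting all samples and for protecting almost all of them.
3. For locally regular densities on convex input spaces, we bound the probability of being close to a label flip or to a valley of given depth. For $\ell_\infty$ attacks on the uniform cube, the first bound is exact and the second is tight within a factor of two.

## 2 Related Work

**Flatness and Robustness.** Relative flatness is due to Petzka et al. (2021). Walter et al. (2025) extend the analysis of Walter et al. (2024), relate sharpness to confidence, and state that the certified radius tends to a positive limit as $\kappa\to0$. The closest work to ours is Opazo (2026). He violates (1) on three samples and gives a sound certificate based on the pointwise gradient and the distances between rows of the weight matrix. For $k=m=2$, we rule out *every* positive radius that depends only on $\kappa,L,r$ and $\epsilon$, and we find the optimal dependence on $n$. Morosini et al. (2026) bound curvature from above by exponential moments of the margin. They also bound the calibration error by such moments.

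**Minima of the Cross-Entropy.** A finite minimizer exists only if the classes overlap (Albert & Anderson, 1984). At a minimizer, the mean loss equals the mean entropy of the predictions, which is part of maximum-entropy duality (Berger et al., 1996). We use both ideas. Chardon et al. (2024) prove lower bounds on logistic Hessians for regular random designs, whereas our trace bound holds for every dataset.

**Lipschitz Certificates and Parallel Sets.** Dividing the margin by a Lipschitz constant certifies a single input (Hein & Andriushchenko, 2017; Tsuzuku et al., 2018). It is also known that a small error set can lie close to most inputs (Gilmer et al., 2018; Belkin et al., 2018). We determine how much sharpness such a set must cause. Our geometric tool adapts the classical argument that bounds the volume growth of parallel sets (Kneser, 1951; Stachó, 1976). Jog (2020) applied related bounds to the estimation of robust risk.

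## 3 Preliminaries

Inputs lie in $\mathcal X\subseteq\mathbb R^d$, and attacks are measured in a norm $\|\cdot\|$. A model outputs $\hat y(x)=\operatorname{softmax}(w\phi(x))$, where $w\in\mathbb R^{k\times m}$ and $k\ge2$. Throughout we assume
$$\|\phi(x)-\phi(x')\|_2\le L\|x-x'\|,\qquad \|\phi(x)\|_2\ge r>0 .$$
The prediction is the most probable class, with ties broken by index. The loss is $\ell(x,y)=-\log\hat y_y(x)$. Logarithms are natural, and $\sigma(t)=1/(1+e^{-t})$.

We write $\mathbb E$ for the mean over a dataset, possibly with repetitions, in Sections 4 and 5, and over a distribution in Section 6. A model is *at a minimum* if $w$ minimizes $\mathbb E[\ell]$ with $\phi$ held fixed.

**Definition 1.** Let $B=\|w\|_F$ and $G(x)=1-\|\hat y(x)\|_2^2$. The Hessian $H$ of $\mathbb E[\ell]$ with respect to $w$ has trace $\operatorname{Tr}H=\mathbb E[\|\phi\|_2^2\,G]$ (Walter et al., 2024). The **relative sharpness** is $B^2\operatorname{Tr}H$.

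This is the quantity used in the derivation of (1). Walter et al. also use a version with the unsquared norm, which we treat after Theorem 2 and in Corollary 2. All our examples have two classes and opposite rows in $w$. For them, Definition 1 agrees with the full measure of Petzka et al. (2021) and with the centered measure of Opazo (2026).

**Definition 2.** Let $\xi\in\mathcal X$ with $\|\xi-x\|\le\delta$. We call $\xi$

- an **$(\epsilon,\delta)$-adversarial example** for $(x,y)$ if $\ell(\xi,y)-\ell(x,y)>\epsilon$;
- a **label flip** if the predictions at $x$ and $\xi$ differ;
- a **valley of depth $s>0$** if some class other than the prediction at $x$ has probability at least $\sigma(s)$ at $\xi$.

The first notion is that of Walter et al. (2024) under locally constant labels. A valley of depth $s$ has $G(\xi)\le2e^{-s}$, so deep valleys are flat.

We measure the attack budget on the scale of the logits, setting
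$$\Lambda=\sqrt2\,BL,\qquad a=\Lambda\delta .$$
The following estimates are standard. All proofs are in Appendix A.

**Lemma 1.** *Let $\lambda_j=\log\frac{\hat y_j}{1-\hat y_j}$ and $q=1-\max_j\hat y_j$.*

*(i) Each $\lambda_j$ is $\Lambda$-Lipschitz, and $G=\sum_j\sigma'(\lambda_j)$.*

*(ii) If $\|\xi-x\|\le\delta$, then $\ell(\xi,y)-\ell(x,y)\le\min\{a,\ e^a\ell(x,y)\}$.*

*(iii) $\max\{q,\,2q(1-q)\}\le G\le 2q\le2\ell$.*

## 4 Lower Bounding the Hessian Trace at a Minimum

By Lemma 1, small weights give robustness. Relative sharpness bounds the weights only if the Hessian trace cannot be too small. For arbitrary models it can be, since scaling up $w$ drives it to zero whenever there are no ties. At a minimum, however, the uncertainty of the predictions has to account for the loss.

**Lemma 2.** *If a model is at a minimum for a dataset, or for a distribution on which its features are bounded, then $\mathbb E[\ell]\le \bar q\log(ek/\bar q)$, where $\bar q=\mathbb E[q]$.*

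Suppose now that the trace is very small. Then every sample is classified confidently, including the misclassified ones. There must be at least two of those, because the other samples cannot cancel the gradient of a single confident error. Each error has a large loss, and Lemma 2 turns this loss back into curvature. Balancing these effects gives the rate
$$\tau=\frac{4\log\log(nk)}{\log(nk)} .$$

**Theorem 1.** *Let a model be at a minimum for $n$ samples, and put $T=n\operatorname{Tr}H/r^2$. Then either $T\ge\frac12$ or*
$$(4-5T)\log(1/T)\le T\log(2ekn).\tag{2}$$
*Consequently $\operatorname{Tr}H\ge(1-o(1))\,r^2\tau/n$ as $n\to\infty$, uniformly over $k$, $m$, the model and the dataset. For $k=m=2$ there are minima with $\operatorname{Tr}H=(1+o(1))\,r^2\tau/n$.*

## 5 Bounding Adversarial Robustness on a Dataset

We can now determine what the assumptions of Walter et al. (2024) imply. The relevant unit of length is
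$$\delta_n=\frac rL\sqrt{\frac{\tau}{2\kappa n}}=\frac rL\sqrt{\frac{2\log\log(nk)}{\kappa\,n\log(nk)}} .$$

**Theorem 2.** *Fix $\kappa,L,r,\epsilon>0$ and $\eta\in(0,1)$, and let $n$ be sufficiently large. For every model with $k\le n$ classes that is at a minimum for $n$ samples and has relative sharpness at most $\kappa$:*

*(a) no sample has an $(\epsilon,\delta)$-adversarial example for $\delta=(1-\eta)\,\epsilon\,\delta_n$;*

*(b) at most $n^{1-\eta/3}$ samples have one for $\delta=(1-\eta)\,\delta_n\log n$.*

*Conversely, there is such a model with $k=m=2$, ReLU features, $\mathcal X=[-1,1]$ and labels $y=\operatorname{sign}(x)$, whose samples all lie within $o(1)$ of $\pm\frac12$, and for which:*

*(c) two samples have an $(\epsilon,\delta)$-adversarial example for $\delta=(1+\eta)\,\epsilon\,\delta_n$;*

*(d) every sample has a misclassified one for $\delta=(1+\eta)\,\delta_n\log n$.*

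For two classes both thresholds are therefore exact to leading order. With up to $n$ classes the guaranteed radii shrink by at most a factor $\sqrt2+o(1)$, and they do not depend on $m$. Since $\delta_n\to0$ for every fixed $\kappa$, however small, changing the constants or exponents in (1) cannot repair it.

The example also contains an uncanny valley. Along the attack on a correctly classified sample, $G$ starts at $n^{-1+o(1)}$, rises to $\frac12$, and falls to a plateau of height $(2+o(1))n^{-2}$. The plateau is reached at distance $(3+o(1))\delta_n\log n$. The feature norm stays $(1+o(1))r$, so pointwise sharpness follows the same curve.

If instead $\|w\|_2\operatorname{Tr}H\le\kappa$, the same argument applies, since Lemma 1 also holds with the spectral norm in place of $B$. Parts (a) and (c) then hold with $\delta_n$ replaced by $r^2\tau/(\sqrt2L\kappa n)$.

## 6 Bounding Adversarial Robustness on a Distribution

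Sharpness on a dataset cannot see a valley that lies between the samples. Sharpness averaged over a density sees the boundary of every valley, so it may certify more. We now determine how much.

Let $\mathcal X$ be closed and convex, and let the input distribution $\mu$ have a density $\varrho$. Call $x$ **$D$-regular** if $\varrho(x')\ge\varrho(x)/D$ for all $x'\in\mathcal X$ within distance $\delta$ of $x$. For a uniform distribution, every point is $1$-regular. Let $\mathrm{Flip}_\delta$ be the set of inputs that have a label flip within distance $\delta$. Let $\mathrm{Val}_{\delta,s}$ be the set of those that have a valley of depth $s$ within distance $\delta$.

The bounds involve the normalized trace
$$g=\frac{\operatorname{Tr}H}{r^2}=\frac{\kappa}{B^2r^2}\ \ge\ \mathbb E[G],$$
where $\kappa$ now denotes the relative sharpness of the model. They also involve
$$\psi_d(a,s)=2d\int_0^1\sigma'(au-s)\,u^{d-1}\,\mathrm du,\qquad \psi_d(a)=\psi_d(a,0).$$
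For two classes, $\psi_d(a,s)$ is the mean of $G$ over a ball of radius $\delta$ whose margin is $-s$ at the center and grows outward with slope $\Lambda$.

**Theorem 3.** *For every norm, every model and every Borel set $\mathcal R$ of $D$-regular points,*
$$\mu(\mathrm{Flip}_\delta\cap\mathcal R)\ \le\ \frac{D\,\mathbb E[G]}{\psi_d(a)}\ \le\ 2D\,\mathbb E[G]\sum_{j=0}^d\frac{a^j}{j!}.\tag{3}$$
*Moreover, for $0<s<a$,*
$$\mu(\mathrm{Val}_{\delta,s}\cap\mathcal R)\ \le\ 2D\,\mathbb E[G]\,\frac{1-(s/a)^d}{\psi_d(a,s)}.\tag{4}$$
*In particular, both bounds hold with $g$ in place of $\mathbb E[G]$.*

Combining the pointwise margin certificate with Markov's inequality gives a bound of order $g\,e^a$. Theorem 3 truncates the exponential series at degree $d$. It can even succeed where the margin certificate covers no input at all. For example, take the margin $\min\{\Lambda|x_1|,a/2\}$ on the uniform cube $[-1,1]^d$, with an $\ell_p$ norm. It is everywhere below $a$, yet $\mathbb E[G]\le2e^{-a/2}+1/\Lambda$. So for fixed $d$, the bound (3) is small once $a$ and then $\Lambda$ are large.

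Theorem 3 does not require a minimum. The next result shows that requiring one does not improve (3), even for a noise-free linear task.

**Theorem 4.** *Let $\mu$ be uniform on $[-1,1]^d$, let $y=\operatorname{sign}(x_1)$, and let the attack norm be $\ell_p$ with $1\le p\le\infty$. Fix $a>0$ and $\alpha,\eta\in(0,1)$.*

*(a) There are a two-class ReLU model at a minimum and a radius $\delta$ with $\Lambda\delta=a$ such that*
$$\mu(\mathrm{Flip}_\delta)>\alpha\qquad\text{and}\qquad g\le2\alpha\Big(1+\frac a{2d}\Big)^{-d}.$$
*For $p=\infty$ we can also ensure $g\le(1+\eta)\,\alpha\,\psi_d(a)$.*

*(b) For $p=\infty$ and $0<s<a$, there are a two-class ReLU model, not necessarily at a minimum, and a radius $\delta$ with $\Lambda\delta=a$ such that*
$$\mu(\mathrm{Val}_{\delta,s})\ge(1-\eta)\,g\,\frac{1-(s/a)^d}{\psi_d(a,s)}.$$

For $\ell_\infty$ attacks and uniform inputs, $\min\{1,g/\psi_d(a)\}$ is thus the best bound on the flip probability in terms of $g$, $a$ and $d$. Solving for the budget gives the optimal radius in every $\ell_p$ norm, up to an absolute constant.

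**Corollary 1.** *In the setting of Theorem 4, let $0<4g\le\alpha<1$. Let $a^*$ be the supremum of all $a$ such that every model with normalized trace at most $g$ has $\mu(\mathrm{Flip}_\delta)\le\alpha$ whenever $\Lambda\delta\le a$. Then*
$$\frac de\Big[\Big(\frac{\alpha}{2g}\Big)^{1/d}-1\Big]\ \le\ a^*\ \le\ 2d\Big[\Big(\frac{2\alpha}{g}\Big)^{1/d}-1\Big].$$
*The two sides differ by a factor of at most $14e$. The same bounds hold if only models at a minimum are considered.*

In units of $1/\Lambda$, the radius therefore scales as $g^{-1/d}$ in fixed dimension. The exponents $1$ and $\frac13$ of Walter et al. (2024) are those of dimensions one and three. Once $d\ge\log(\alpha/g)$, the radius is only of order $\log(\alpha/g)$.

Finally, we ask which power of the weight norm should multiply the trace if no separate dependence on $B$ is allowed. For $\gamma>0$ put $\kappa_\gamma=(Br)^\gamma g$ and $\Delta=L\delta/r$. Then $\kappa_2$ is the relative sharpness, and $\kappa_2\Delta^2/2$ is the quadratic term in (1).

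**Corollary 2.** *If $\gamma\ge d$ and $\mu$ is uniform on a convex body $\mathcal X$, then every model satisfies*
$$\mu(\mathrm{Flip}_\delta)\le 4e\,\mathbb E[\ell]+2e\,\kappa_\gamma(\sqrt2\Delta)^\gamma .$$
*If $\gamma<d$, then in the setting of Theorem 4, for every $\eta\in(0,1)$, there are a model at a minimum and a radius $\delta$ with*
$$\mathbb E[\ell]\le\eta,\qquad\kappa_\gamma\Delta^\gamma\le\eta,\qquad\mu(\mathrm{Flip}_\delta)\ge1-\eta .$$

So relative sharpness gives a guarantee of this form exactly when $d\le2$, and its unsquared version exactly when $d=1$.

## 7 Discussion & Conclusion

Relative flatness and a Lipschitz feature extractor do imply some robustness, but the amount depends on two quantities that are absent from (1). At a minimum on a dataset, the worst-case radius decays as $(\kappa n)^{-1/2}$, up to the logarithms determined above. On a uniform distribution, the exponent is set by the input dimension, and in high dimension flatness buys only a logarithmic radius. In particular, a model can be accurate, flat on average and at an exact minimum while almost every input is close to a misclassified region.

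**Limitations & Future Work.** Sections 4 and 5 concern exact, unregularized minima of the last layer, which exist only when the features do not separate the data. The constants are matched only for two classes and are approached slowly, although the dichotomy in Theorem 1 holds for every $n$. Theorem 2 describes what the number $\kappa$ implies, and a user who knows $w$ and the individual margins may certify more. Section 6 needs a density and attacks that remain in $\mathcal X$. Our feature extractors are constructed, and we do not claim that training finds them. It remains open whether being at a minimum improves (4) for deep valleys.

# Appendix

## A Proofs of Theoretical Results

### A.1 Proofs of Lemmas 1 and 2

Write $z=w\phi(x)$ for the logits.

*Proof of Lemma 1.* Any two rows of $w$ satisfy $\|w_i-w_j\|_2\le\sqrt2\|w\|_2\le\sqrt2B$. Hence each $z_i-z_j$ is $\Lambda$-Lipschitz, and so is $\lambda_j=-\log\sum_{i\ne j}e^{z_i-z_j}$. Since $\sigma'(\lambda_j)=\hat y_j(1-\hat y_j)$, part (i) follows.

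For (ii), the identity $e^{\ell}=1+e^{-\lambda_y}$ gives
$$e^{\ell(\xi,y)-\ell(x,y)}\le1+(1-\hat y_y(x))(e^a-1).$$
The logarithm of the right side is at most $a$. It is also at most $(1-\hat y_y(x))e^a\le e^a\ell(x,y)$.

Part (iii) follows from $(1-q)^2\le\|\hat y\|_2^2\le\min\{1-q,\ (1-q)^2+q^2\}$ and $q\le1-\hat y_y\le\ell$. ∎

*Proof of Lemma 2.* At a minimum the gradient vanishes:
$$\mathbb E\big[(\hat y-e_y)\,\phi^\top\big]=0 .\tag{5}$$
Its inner product with $w$ is
$$\mathbb E\Big[\sum_j\hat y_j(z_j-z_y)\Big]=0.\tag{6}$$
As $z_j-z_y=\log\hat y_j+\ell$, this says that $\mathbb E[\ell]$ equals the mean entropy of $\hat y$. The entropy is at most
$$-(1-q)\log(1-q)+q\log\frac{k-1}{q}\le q\log\frac{ek}{q}.$$
The last function is concave and increasing on $(0,k]$, so Jensen's inequality finishes the proof. ∎

### A.2 Proof of the Lower Bound in Theorem 1

Let $s_i=\|\phi(x_i)\|_2/r\ge1$, so that $T=\sum_is_i^2G_i>0$. Assume $T<\frac12$. By Lemma 1, $q_i\le G_i\le T$. In particular, every sample has a unique most probable class.

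*At least two samples are misclassified.* If none were, the sum inside (6) would be negative for every sample, which is impossible. Suppose that only sample 1 is misclassified. For $i\ne1$, all entries of $\hat y(x_i)-e_{y_i}$ have absolute value at most $q_i$. For $i=1$, entry $y_1$ has absolute value at least $1-q_1$. Row $y_1$ of (5) therefore gives
$$1-q_1\le(1-q_1)s_1\le\sum_{i\ne1}q_is_i .$$
Thus $1\le\sum_iq_is_i\le T$, a contradiction.

*Comparing loss and entropy.* A misclassified sample has $\hat y_{y_i}(x_i)\le q_i\le T$. The total loss is therefore at least $2\log(1/T)$. On the other hand, $G_i\ge2q_i(1-T)$, so $\sum_iq_i\le Q:=T/(2-2T)$. Lemma 2 and $Q\ge T/2$ now yield
$$2\log\frac1T\le Q\log\frac{ekn}{Q}\le\frac{T}{2-2T}\Big(\log(2ekn)+\log\frac1T\Big).$$
Rearranging gives (2).

For large $n$ we have $\tau<\frac12$. If $T\le\tau$, then (2) implies
$$T\ge\frac{(4-5\tau)\log(1/\tau)}{\log(2ekn)}=(1-o(1))\,\tau ,$$
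where the error term depends only on $nk$. The matching example is in Appendix A.4. ∎

### A.3 Proof of Theorem 2(a) and (b)

From $B^2r^2T/n\le\kappa$ and Theorem 1 we get
$$\Lambda\delta_n\le\sqrt{\tau/T}\le1+o(1).\tag{7}$$
In (a) this gives $\Lambda\delta\le\epsilon$ for large $n$, and Lemma 1(ii) applies.

For (b), if $T>\tau\log^2n/\epsilon^2$, then (7) gives $a<\epsilon$, so no sample has an adversarial example. Otherwise $\tau/2\le T\le\tau\log^2n/\epsilon^2\le n$ for large $n$. Since $\sum_iq_i\le T$, Lemma 2 gives
$$\sum_i\ell(x_i,y_i)\le T\log\frac{ekn}{T}\le2T\log(nk)\le\frac{8\log^2n\,\log\log(nk)}{\epsilon^2}.$$
By (7), $e^a\le n^{1-\eta/2}$. By Lemma 1(ii), a sample with an adversarial example has loss greater than $\epsilon e^{-a}$. As $k\le n$, the number of such samples is at most
$$8\epsilon^{-3}\,n^{1-\eta/2}\log^2n\,\log\log(n^2)\le n^{1-\eta/3}$$
for large $n$. ∎

### A.4 The Example for Theorems 1 and 2

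**A two-class template.** Let the labels be $y=\pm1$. Given $B,L,r$ and a bounded $\Lambda$-Lipschitz function $f:\mathcal X\to\mathbb R$, where $\Lambda=\sqrt2BL$, set
$$\phi(x)=\big(Lf(x)/\Lambda,\ r\big),\qquad w=\frac B{\sqrt2}\begin{pmatrix}1&0\\-1&0\end{pmatrix}.\tag{8}$$
Then $\phi$ is $L$-Lipschitz, $\|\phi\|_2\ge r$, $\|w\|_F=\|w\|_2=B$, and the logit difference is $f$. In terms of the margin $M=yf(x)$,
$$\ell=\log(1+e^{-M}),\qquad G=2\sigma'(M),\qquad B^2\operatorname{Tr}H=\mathbb E\big[(B^2r^2+M^2/2)\,G\big].$$
The loss is convex in $w$. By (5), the model is therefore at a minimum if and only if
$$\mathbb E[y\,\sigma(-M)]=0\qquad\text{and}\qquad\mathbb E[M\sigma(-M)]=0.\tag{9}$$
Our functions $f$ are continuous and piecewise linear, so ReLU networks compute them exactly. We write $\operatorname{clip}(t,b)=\max\{-b,\min\{t,b\}\}$.

**The margins.** Split $n-2=n_++n_-$ as evenly as possible, and put
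$$\theta=\frac{\log\log n}{\log n},\qquad u_\pm=\log\Big(\frac{n_\pm}{\theta}-1\Big).$$
Then $n_\pm\sigma(-u_\pm)=\theta$. For large $n$ we have $u_\pm\ge\log n$, and $u_\pm\sim\log n$. Let $v>0$ solve
$$2v\sigma(v)=\theta(u_++u_-).$$
Then $v\ge\log\log n$ and $v\sim\log\log n$.

Class $\pm$ will have $n_\pm$ samples of margin $u_\pm$ and one sample of margin $-v$. In each class, the sum of $\sigma(-M)$ is $\theta+\sigma(v)$, which gives the first condition in (9). The second condition is the equation defining $v$. Since $\sigma'(v)\le1/\log n=o(\theta)$,
$$\Gamma:=\sum_iG_i=2\theta\big(\sigma(u_+)+\sigma(u_-)\big)+4\sigma'(v)\sim4\theta\sim\tau .$$

**The weights.** We have $\sum_iM_i^2G_i=O(\log^2n)$. For large $n$ we can therefore choose $B$ such that
$$B^2r^2\,\Gamma+\tfrac12\sum_iM_i^2G_i=\kappa n.$$
The relative sharpness is then exactly $\kappa$, and $B^2r^2\sim\kappa n/\tau$. It follows that $T\sim\tau$, as claimed in Theorem 1, and that $\Lambda\delta_n\to1$. For the unsquared measure, we instead take the solution $B\sim\kappa n/(r^2\tau)$ of $B\operatorname{Tr}H=\kappa$.

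**The inputs.** On $[-1,1]$ let
$$f(x)=\operatorname{clip}\big(\Lambda(|x|-\tfrac12),\ 2\log n\big).$$
Near each of $\pm\frac12$, this function sweeps through $[-2\log n,\,2\log n]$ with slope of magnitude $\Lambda$, on an interval of length $o(1)$. Place the samples of class $\pm$ on the interval around $\pm\frac12$, at the points with the prescribed margins. An attack of length $\delta$ can then lower any margin by up to $\Lambda\delta$, as long as the margin stays at least $-2\log n$. The true label does not change.

For (c), the loss of each misclassified sample rises by at least $\sigma(v)\Lambda\delta$, which tends to $(1+\eta)\epsilon$.

For (d), lower each margin by $(1+\eta/2)\log n$, which is possible for large $n$. All resulting margins are at most $-(\eta/3)\log n$, and every loss increase tends to infinity.

Continuing to margin $-2\log n$ gives the plateau described after Theorem 2. ∎

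### A.5 Proof of Theorem 3

We first reduce the problem to line segments.

**Lemma 3.** *Let $Z\subseteq\mathcal X$ be closed, let $V$ be a Borel set of $D$-regular points within distance $\delta$ of $Z$, and let $F\ge0$ be continuous. Suppose that*
$$\int_0^b\mathbf 1_V(\zeta+t\nu)\,t^{d-1}\,\mathrm dt\le C\int_0^bF(\zeta+t\nu)\,t^{d-1}\,\mathrm dt\tag{10}$$
*whenever $\zeta\in Z$, $\|\nu\|=1$, $0<b\le\delta$ and $\zeta+b\nu\in\mathcal X$. Then $\mu(V)\le CD\,\mathbb E[F]$.*

*Proof.* We may assume that $Z$ is nonempty and $\delta>0$. Take distinct points $\zeta_1,\dots,\zeta_N\in Z$. Assign each $x\in\mathcal X$ within distance $\delta$ of one of them to the nearest one, breaking ties by the lowest index.

The cell of $\zeta_i$ is star-shaped about $\zeta_i$. Indeed, if $x$ is in the cell and $x'$ lies on the segment $[\zeta_i,x]$, then $x'\in\mathcal X$ and
$$\|x'-\zeta_j\|\ge\|x-\zeta_j\|-\|x-x'\|\ge\|x-\zeta_i\|-\|x-x'\|=\|x'-\zeta_i\|.$$
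The second inequality is strict for $j<i$.

Each ray from $\zeta_i$ thus meets the cell in an initial segment of length at most $\delta$. By regularity, the value of $\varrho$ at any point of $V$ on this segment is at most $D$ times the infimum of $\varrho$ over the segment. Hence (10) still holds with the weight $\varrho$ on both sides and the constant $CD$. Integrating in polar coordinates and summing over the disjoint cells gives
$$\mu\big(V\cap\{x:\min_i\|x-\zeta_i\|\le\delta\}\big)\le CD\,\mathbb E[F].$$

Letting the finite set increase to a countable dense subset of $Z$ covers all points of $V$ at distance less than $\delta$ from $Z$. The points at distance exactly $\delta$ form a null set. To see this, note that the gradient of the Lipschitz function $\operatorname{dist}(\cdot,Z)$ vanishes almost everywhere on a level set. It cannot vanish outside $Z$, because the function decreases at unit speed toward a nearest point. ∎

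**Label flips.** Let $Z=\{x:\max_j\hat y_j(x)\le\frac12\}$. The prediction is locally constant outside $Z$, so every point of $\mathrm{Flip}_\delta$ is within distance $\delta$ of $Z$.

At $\zeta\in Z$ all $\lambda_j$ are nonpositive. At distance $t$ from $\zeta$ we therefore have $1-q\le\sigma(\Lambda t)$. If $q\ge\frac12$, then $G\ge\frac12$. Otherwise $G\ge2q(1-q)\ge2\sigma'(\Lambda t)$. In both cases $G\ge2\sigma'(\Lambda t)$. Since $\psi_d(\cdot)$ is decreasing,
$$\int_0^bG(\zeta+t\nu)\,t^{d-1}\,\mathrm dt\ge\psi_d(\Lambda b)\frac{b^d}{d}\ge\psi_d(a)\int_0^bt^{d-1}\,\mathrm dt .$$
Lemma 3 with $F=G$ and $V=\{x\in\mathcal R:\operatorname{dist}(x,Z)\le\delta\}$ proves the first inequality in (3).

For the second inequality, the case $a=0$ is immediate. For $a>0$, let $\Pi$ be Poisson with mean $a$. Using $\sigma'(t)\ge e^{-t}/4$ for $t\ge0$,
$$2\psi_d(a)\ge d\int_0^1e^{-au}u^{d-1}\,\mathrm du=\frac{d!}{a^d}\Pr(\Pi\ge d).$$
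Therefore
$$2\psi_d(a)\sum_{j\le d}\frac{a^j}{j!}\ge\frac{\Pr(\Pi\ge d)\Pr(\Pi\le d)}{\Pr(\Pi=d)}\ge1,$$
because the numerator equals $\Pr(\Pi=d)+\Pr(\Pi>d)\Pr(\Pi<d)$.

**Valleys.** For $t_0,c>0$ let $\omega(v)=(1+v/t_0)^{d-1}$, and define
$$J(t_0,c)=\frac{\int_0^{t_0+c}\sigma'(t-t_0)\,t^{d-1}\,\mathrm dt}{\int_{t_0}^{t_0+c}t^{d-1}\,\mathrm dt}=\frac{\int_{-t_0}^0\sigma'\omega}{\int_0^c\omega}+\frac{\int_0^c\sigma'\omega}{\int_0^c\omega}.$$
We claim that $J$ is nondecreasing in $t_0$ and nonincreasing in $c$.

- In the first summand, increasing $c$ raises the denominator. Increasing $t_0$ extends the range of the numerator, does not lower $\omega$ on $v<0$, and does not raise it on $v>0$.
- The second summand is the mean of the decreasing function $\sigma'$ under the density proportional to $\omega\mathbf 1_{[0,c]}$. This density moves to the right in the likelihood-ratio order when $c$ increases or $t_0$ decreases.

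This proves the claim.

Now fix a class $j$. Let $Z_j=\{\lambda_j\ge s\}$, and let $V_j$ be the set of points of $\mathcal R$ within distance $\delta$ of $Z_j$ at which $\lambda_j\le0$. A class that is not predicted has probability at most $\frac12$, so $\mathrm{Val}_{\delta,s}\cap\mathcal R\subseteq\bigcup_jV_j$.

Consider a segment as in (10) starting in $Z_j$. Multiply its parameter by $\Lambda$, so that it has length $b\le a$ and $\lambda_j$ is $1$-Lipschitz along it. We may assume that it meets $V_j$ in a set of positive length. Then $\lambda_j$ has a first zero $t_0\in[s,b)$. The segment meets $V_j$ only within $[t_0,b]$, and $|\lambda_j|\le|t-t_0|$ along it, so $\sigma'(\lambda_j)\ge\sigma'(t-t_0)$. By the claim,
$$J(t_0,b-t_0)\ge J(s,a-s)=\frac{\psi_d(a,s)}{2\,(1-(s/a)^d)} .$$
Hence (10) holds for $V_j$ with $F=\sigma'(\lambda_j)$ and $C=1/J(s,a-s)$. Applying Lemma 3 and summing over $j$ with Lemma 1(i) proves (4). ∎

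### A.6 Proof of Theorem 4

**The model.** Fix $\alpha'\in(0,1)$ and $s\in(0,a)$. Tile $[-1,1]^d$ by cubes of side $2h=1/N$, and put $\delta=hd^{1/p}$ and $\Lambda=a/\delta$. Every $x$ is within distance $\delta$ of the center $c(x)$ of its cube. The variables $t_i(x)=|x_i-c_i(x)|/h$ are continuous in $x$, and on each cube they are independent and uniform on $[0,1]$. Define
$$U=\max_it_i\quad\text{if }p=\infty,\qquad U=\frac1d\sum_it_i\quad\text{if }p<\infty .$$
In both cases $U$ is $1/\delta$-Lipschitz, by Hölder's inequality in the second.

For a parameter $\beta\in[1-\delta^{1/3},1]$, let
$$M_0=\max\{aU,\ \Lambda(|x_1|-\alpha')\}-s,\qquad M=\operatorname{clip}\big(\min\{M_0,\ \Lambda(\beta-|x_1|)\},\ \Lambda|x_1|\big).$$
The function $M$ is $\Lambda$-Lipschitz and even in $x_1$, and $|M|\le\Lambda|x_1|$. Hence $f=\operatorname{sign}(x_1)M$ is $\Lambda$-Lipschitz. Use the template (8) with $r=1$, $L=1/N$ and $B=\Lambda/(\sqrt2L)$. The margin is $M$, and $1\le\|\phi\|_2^2\le1+N^{-2}$.

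**Its sharpness and its pockets.** Let $N\to\infty$, so that $\delta\to0$. The following statements hold uniformly in $\beta$.

- The cubes contained in $\{\delta\le|x_1|\le\alpha'\}$ have total mass tending to $\alpha'$. On them $M=aU-s$ for large $N$, since $|aU-s|\le\Lambda\delta$.
- The set $\{\alpha'+\sqrt\delta\le|x_1|\le1-2\delta^{1/3}\}$ has mass tending to $1-\alpha'$. On it $M\to\infty$ uniformly.

The remaining mass tends to zero, so
$$g\to\alpha'\,\mathbb E[2\sigma'(aU-s)].\tag{11}$$
In a cube of the first kind, the center has margin $-s$. It is therefore both a label flip and a valley of depth $s$ for each point of the cube with $aU>s$. Thus
$$\mu(\mathrm{Flip}_\delta)\ge\mu(\mathrm{Val}_{\delta,s})\ge\alpha'\Pr(aU>s)-o(1).\tag{12}$$
For $p=\infty$ we have $\Pr(U\le u)=u^d$. The limit in (11) is then $\alpha'\psi_d(a,s)$, and $\Pr(aU>s)=1-(s/a)^d$. This proves (b).

**Making it a minimum.** The first condition in (9) holds by the symmetry $x_1\mapsto-x_1$. For the second, let $\Xi(\beta)=\mathbb E[M\sigma(-M)]$, which is continuous in $\beta$.

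At $\beta=1$ we have $M\ge-s$. The function $t\sigma(-t)$ is bounded on $[-s,\infty)$ and tends to zero at infinity, so
$$\Xi(1)\to\alpha'\,\mathbb E[(aU-s)\,\sigma(s-aU)].$$
This limit is positive for all sufficiently small $s$.

At $\beta=1-\delta^{1/3}$ we have $M=-\Lambda(|x_1|-\beta)$ on $\{|x_1|\ge\beta\}$ for large $N$. There $\sigma(-M)\ge\frac12$, and $t\sigma(-t)\le1$ holds everywhere. Hence
$$\Xi(\beta)\le1-\tfrac14\Lambda\delta^{2/3}=1-\tfrac a4\,\delta^{-1/3}<0$$
for large $N$. By the intermediate value theorem, some admissible $\beta$ has $\Xi(\beta)=0$, and the model is then at a minimum.

**Choosing the parameters.** For $t>0$ we have $(1-e^{-t})/t\le(1+t/2)^{-1}$, which is equivalent to $\tanh(t/2)\le t/2$. Since $U\ge\frac1d\sum_it_i$ for every $p$,
$$\mathbb E[2\sigma'(aU)]<2\,\mathbb E[e^{-aU}]\le2\Big(\frac{1-e^{-a/d}}{a/d}\Big)^d\le2\Big(1+\frac a{2d}\Big)^{-d}.$$
For $p=\infty$ the left side equals $\psi_d(a)$. Choose $\alpha'>\alpha$ close enough to $\alpha$, then $s$ small enough, and then $N$ large enough. Now (11) and (12) give (a). ∎

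### A.7 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For $j\le d$ we have $d(d-1)\cdots(d-j+1)\ge(d!)^{j/d}\ge(d/e)^j$. Comparing coefficients gives
$$\sum_{j\le d}\frac{a^j}{j!}\le\Big(1+\frac{ea}{d}\Big)^d .$$
The lower bound on $a^*$ now follows from (3) with $D=1$. The upper bound is Theorem 4(a) with $a=2d[(2\alpha/g)^{1/d}-1]$, and that model is at a minimum.

For the ratio, put $b=2^{1/d}$ and $u=(\alpha/2g)^{1/d}\ge b$. The two bounds differ by the factor
$$2e\,\frac{b^2u-1}{u-1}=2e\Big(b^2+\frac{b^2-1}{u-1}\Big)\le2e\,(b^2+b+1)\le14e.\qquad∎$$

*Proof of Corollary 2.* Since $a=\sqrt2Br\Delta$, we have $ga^\gamma=\kappa_\gamma(\sqrt2\Delta)^\gamma$.

If $\gamma\ge d$, then $\sum_{j\le d}a^j/j!\le e(1+a^\gamma)$. Insert this into (3). Use $\mathbb E[G]\le2\mathbb E[\ell]$ for the first term and $\mathbb E[G]\le g$ for the second.

If $\gamma<d$, apply Theorem 4(a) with $\alpha=1-\eta$ and let $a\to\infty$. Then $g\le2(1+a/2d)^{-d}$, so both $g$ and $ga^\gamma$ tend to zero. These models are at a minimum and have bounded features. Lemma 2 and $\mathbb E[q]\le g$ therefore give $\mathbb E[\ell]\le g\log(2e/g)\to0$. ∎
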